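# The price of few next hops for the utility-lifetime tradeoff in heterogeneous sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal utility-lifetime tradeoff may require a sensor to split its traffic over many neighbors. We study the loss when each sensor may use only $d$ next hops and the sensors have unequal batteries and radios. We assume a common sink, a fixed energy per bit at each sensor, and no interference. Let $\theta$ be the ratio of the largest to the smallest sensor capacity. Let $\Delta\ge1$ bound the ratio of a sensor's multipath throughput to the capacity of any sensor downstream of it; thus $\Delta=1$ if capacities never decrease toward the sink. For $d\ge2$, the worst-case factor by which rates must be reduced to keep the lifetime is exactly $1+\Delta/(d-1)$. For $d=1$, a routing tree with flow control loses a factor $O(\Delta\log\log\theta)$ in throughput. The same bound holds for proportional fairness when the utility weights have bounded relative entropy with respect to the multipath rates. This doubly logarithmic order is tight for large $\theta\ge\Delta^2$. The upper bounds come from centralized polynomial-time algorithms, randomized for $d=1$, and the lower bounds use directed networks.

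**Keywords:** Wireless sensor network; Flow control; Network lifetime; Confluent flow; Bifurcated flow

## 1. Introduction

Flow control in a wireless sensor network must weigh the value of the collected data against the energy spent on delivering it. Chen, He, Sun, Thulasiraman and Shen [1] formulate this tradeoff for sensors with unequal batteries and links with unequal capacities. They take the routes as given and leave routing to future work.

If traffic may be split freely, choosing routes and rates for a target lifetime is a convex problem. However, a sensor usually forwards to one parent, or to very few. A designer therefore needs to know how much of the multipath tradeoff survives this restriction. Unequal capacities are the main obstacle. Sensors near the sink carry more traffic and are naturally given larger batteries, so a route can cross many capacity scales. Rounding the flow one scale at a time may lose a constant factor at every scale.

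In this paper, we show that these losses need not multiply. We use the model of Section 3, with a common sink, a fixed energy per bit at each sensor, and no interference. Given a multipath solution with $n$ sensors and the parameters $\Delta$ and $\theta$ above, we prove the following.

1. **Two or more next hops.** With $d\ge2$ next hops, the lifetime is kept after dividing every rate by $1+\Delta/(d-1)$, and no smaller factor works in general (Theorems 1 and 3). In particular, if capacities never decrease along links, two next hops lose at most a factor of two, whatever $n$ and $\theta$ are.

2. **One next hop.** There is a routing tree with the same lifetime on which the rate reductions, weighted by traffic, have an exponential tail beyond $O(\Delta\log\log\min\{\theta,n\})$ (Theorem 2). This bounds the loss in throughput. It also bounds the loss in proportional fairness, with an extra relative entropy term (Corollary 1).

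3. **The double logarithm is necessary.** For $\theta\ge3\Delta$, there are directed networks in which every tree loses a factor $\Omega(\Delta\log\log(\theta/\Delta))$, even with identical sources and optimal flow control (Theorem 4).

Section 2 reviews earlier work, and Section 3 states the model. Section 4 gives two algorithms, which are analyzed in Section 5. Section 6 constructs worst-case networks, and Section 7 concludes.

## 2. Related work

Lifetime maximization with multipath routing is studied in [2], and its tradeoff with rate allocation in [3]. Neither limits the number of next hops. Marašević et al. [4] compare trees, single paths and multipath routing for max-min fair rates, and show that trees can lose a factor $\Omega(n)$.

For *equal* node capacities and fixed rates, the price of few next hops is well understood. Chen, Kleinberg, Lovász, Rajaraman, Sundaram and Vetta [5] show that a tree, also called a confluent flow, loses a factor $\Theta(\log n)$ in the worst case. Donovan et al. [6] prove the tight factor $1+1/(d-1)$ for $d\ge2$. Applied directly to unequal capacities, their theorem gives $\theta d/(d-1)$. Theorem 1 replaces this by $1+\Delta/(d-1)$.

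For *unequal* capacities, Shepherd, Vetta and Wilfong [7] introduce monotone networks, in which capacities do not decrease along arcs. They use these to obtain an $O(\log^6 n)$-approximation for confluent throughput when no demand exceeds the smallest capacity. Golin et al. [8] give further polylogarithmic bounds, including bounds for monotone networks. In general networks, a nearly logarithmic approximation factor is unavoidable unless P = NP [9]. To our knowledge, the earlier guarantees for monotone networks with arbitrary capacities are polylogarithmic, for both one and two next hops. We obtain the factor $2$ for two next hops, and $O(\log\log n)$ for the throughput of a tree with adjustable rates.

Our algorithms build on known operations. The first adapts the alternating cycles and singular arcs of Dinitz, Garg and Goemans [10]. Its new feature is that a sensor pools its traffic until at most one further packet can arrive, and only then cuts it into packets. The second takes node aggregation, sawtooth cycle cancellation and the terminal component argument from [5], and unbiased path rounding from Gandhi et al. [11]. Its new features are a hierarchy of cells and a potential function that controls all capacity scales together.

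## 3. Problem statement

The network is a directed graph with $n$ sensors and one sink. Several interchangeable sinks can be merged into one. Table 1 lists the main notation.

**Table 1.** Notation.

| Symbol | Definition |
|---|---|
| $x_v$, $X$ | Rate generated by sensor $v$; total rate $\sum_v x_v$ |
| $f_l$, $f_v$ | Flow on link $l$; throughput of sensor $v$ |
| $b_v$ | Capacity of sensor $v$ at the target lifetime |
| $u\prec v$ | Sensor $u$ is upstream of sensor $v$ |
| $\Delta$, $\theta$ | Drop of a plan; spread of the capacities |

### 3.1. Flow control model

A *plan* consists of rates $x_v\ge0$, with $X>0$, and link flows $f_l\ge0$ such that

$$f_v:=\sum_{l\text{ leaving }v}f_l=x_v+\sum_{l\text{ entering }v}f_l$$

for every sensor $v$. The *next hops* of $v$ are the heads of its outgoing links with positive flow. We write $u\prec v$ if $u\ne v$ and a directed path of links with positive flow leads from $u$ to $v$.

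### 3.2. Lifetime model

Sensor $v$ has energy $E_v$ and radio rate $c_v$. It spends energy $q_v$ on each bit that it generates or relays. A plan is *feasible* for lifetime $T$ if

$$f_v\le b_v:=\min\{c_v,\ E_v/(q_vT)\}\qquad\text{for all }v. \tag{1}$$

A link capacity is represented by placing a dummy sensor of that capacity on the link. Dummy sensors generate no data and are counted in all the definitions. The *drop* of a plan and the *spread* of the network are

$$\Delta=\max\Big\{1,\ \max_{u\prec v}\frac{f_u}{b_v}\Big\},\qquad \theta=\frac{\max_v b_v}{\min_v b_v}. \tag{2}$$

Every feasible plan has $\Delta\le\theta$. If capacities do not decrease along the links that it uses, then $\Delta=1$.

### 3.3. Utility-lifetime tradeoff with few next hops

Given a feasible multipath plan, we seek a plan with at most $d$ next hops per sensor that is feasible for the same $T$ and has rates close to $\boldsymbol x$.

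Suppose that the rates $\boldsymbol x/K$ can be achieved. Consider the objective

$$\gamma\sum_s w_s\ln x_s+(1-\gamma)V(T),\qquad \sum_s w_s=1,$$

where $V$ is any function of the lifetime and $0\le\gamma\le1$. Then the objective falls by only $\gamma\ln K$. If only energy limits the sensors, one may instead keep the rates $\boldsymbol x$, and hence every utility, with lifetime $T/K$. We impose no minimum rates.

## 4. Routing algorithms

Both algorithms start from a feasible plan whose positive links form an acyclic graph. They use only those links.

### 4.1. Algorithm PACKET, for $d\ge2$

The algorithm keeps a residual flow $r$, a delivered flow $g$, and a stock $h_v$ at each sensor. Initially $r=f$, $g=0$ and $h_v=x_v$. A link is *live* if $r_l>0$. To *send* an amount over $l=(u,v)$ is to subtract it from $r_l$ and $h_u$ and add it to $g_l$ and $h_v$. The sink absorbs whatever it receives.

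Every sensor starts *unripe*, and the sink is always unripe. A *ripe* sensor keeps its stock as a first-in first-out queue of packets, and $\pi_v$ is the size of its first packet. A packet sent to an unripe sensor dissolves into the stock. A packet sent to a ripe sensor joins the end of the queue.

While a live link exists, perform the first applicable step.

1. **Ripen.** Choose an unripe sensor $v$ that has no live incoming link, or has exactly one and its tail is ripe. Declare $v$ ripe. If $h_v>0$, cut the stock into $d-1$ equal packets. While the queue is nonempty and an outgoing link has $r_l\ge\pi_v$, send the first packet over that link.

2. **Forward.** Choose a ripe sensor $v$ with a nonempty queue and an outgoing link with $r_l=\pi_v$. Send the first packet over that link.

3. **Shift.** Find a cycle of live links, each traversed forward or backward, in which every forward link has a ripe tail. Add $\varepsilon$ to $r$ on the forward links and subtract it on the backward links. Take the largest $\varepsilon$ that keeps $r\ge0$ and keeps $r_l\le\pi_v$ on the links leaving each ripe sensor $v$ with a nonempty queue.

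The output is $g$.

### 4.2. Algorithm CELL, for $d=1$

Give each sensor a *level* $\ell_v$, the least integer power of two that is at least

$$\min\Big\{X,\ \Delta b_v,\ \min_{w:\,v\prec w}\Delta b_w\Big\}.$$

Acyclicity gives $f_v\le X$. Together with (1) and (2), this yields

$$f_v\le\ell_v<2\Delta b_v,\qquad \ell_v<2X,\qquad u\prec v\ \Rightarrow\ \ell_u\le\ell_v. \tag{3}$$

The algorithm grows a tree outward from the sink. A *cell* is a maximal connected set of tree nodes of equal level, and $\ell_C$ is the level of cell $C$. The sink is a cell of infinite level.

The traffic of the unattached sensors is described by a pending flow $r$, initially $f$. Its arcs go from unattached sensors to unattached sensors or to cells. Parallel arcs into one cell are merged, and arcs with zero flow are deleted. Let $y_C$ be the pending flow that enters $C$ directly.

Let $\widehat G$ consist of the pending arcs, their endpoints, and a reversed copy of each pending arc that enters a cell. While a pending arc exists, perform the first applicable step.

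1. **Attach.** Choose a sensor $v$ whose only outgoing arc enters a cell $C$. Give $v$ a parent in $C$, using a link represented by that arc, and delete the arc. If $\ell_v=\ell_C$, then $v$ joins $C$. Otherwise $v$ *founds* a new cell, a child of $C$. Arcs that entered $v$ now enter its cell.

2. **Cancel.** Choose a simple directed cycle of length at least three in $\widehat G$. Decrease the flow on its original arcs, and increase the flow on the arcs whose reversed copies it uses, by a common amount until an arc vanishes.

3. **Round.** Choose a simple path $C_0,u_1,C_1,\dots,u_t,C_t$ in $\widehat G$ that alternates between cells and sensors, with $t\ge1$, such that $C_0$ and $C_t$ each have exactly one incoming pending arc. Put
$$A=\min_i r(u_i,C_i),\qquad B=\min_i r(u_i,C_{i-1}).$$
Let $\xi=A$ with probability $B/(A+B)$, and $\xi=-B$ otherwise. Add $\xi$ to each $r(u_i,C_{i-1})$ and subtract it from each $r(u_i,C_i)$.

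At the end, let $g_v$ be the sum of the rates $x_s$ in the subtree of $v$. Each sensor $s$ with $x_s>0$ receives the rate

$$\hat x_s=\frac{x_s}{\sigma_s},\qquad \sigma_s=\max\Big\{1,\ \max_{v\text{ on the route of }s}\frac{g_v}{b_v}\Big\}, \tag{4}$$

where the route includes $s$ and excludes the sink. We call $\sigma_s$ the *slowdown* of $s$.

## 5. Performance of the algorithms

We make two assumptions.

- **A1:** The input plan is feasible for lifetime $T$, and $0<b_v<\infty$ for all $v$.
- **A2:** Its positive links form an acyclic graph.

A2 loses nothing, because removing flow around a cycle increases neither a throughput nor the drop.

### 5.1. Two or more next hops

Write $\mathrm{in}(v)$ and $\mathrm{out}(v)$ for the total of $r$ entering and leaving $v$.

**Lemma 1.** *After every step of PACKET, the following hold for each sensor $v$.*

*(a) $\mathrm{out}(v)=h_v+\mathrm{in}(v)$.*

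*(b) If $v$ is unripe, it has sent nothing and $\mathrm{out}(v)\le f_v$.*

*(c) If $v$ is ripe, it has at most one live incoming link, and the tail of that link is ripe. It receives at most one packet after ripening, and has no live incoming link once it has received it.*

*(d) If $v$ is ripe and its queue is nonempty, every outgoing link has $r_l\le\pi_v$.*

**Proof.** Sending a packet and adding a circulation both preserve (a). Only ripe sensors send, and Shift increases only links with ripe tails. This gives (b).

The first statement of (c) holds when $v$ ripens, and it persists because no link becomes live again. It follows that, when a sensor ripens, the heads of its live outgoing links are all unripe. Thus Ripen delivers nothing to a ripe sensor. A ripe sensor can receive a packet only through Forward, which reduces its only live incoming link to zero. This proves (c).

Property (d) holds at the end of Ripen, and Shift preserves it. The packets cut by $v$ have equal size, so the only remaining case is that the received packet becomes first in the queue. It is then the only packet, and $\mathrm{in}(v)=0$ by (c). Hence $\mathrm{out}(v)=\pi_v$ by (a), which gives (d). □

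**Lemma 2.** *If a live link exists and neither Ripen nor Forward applies, then Shift applies with $0<\varepsilon<\infty$.*

**Proof.** Call a sensor a *top* if it has a live outgoing link and no live incoming link. A top exists by A2. It is ripe, since Ripen does not apply, and its queue is nonempty by Lemma 1(a). Since Forward does not apply, each of its outgoing links has $r_l<\pi_v\le\mathrm{out}(v)$. So every top has at least two live outgoing links.

Next, suppose that a live link goes from a ripe sensor to an unripe node $w$. We claim that $w$ has another live incoming link. If $w$ is a sensor, this holds because $w$ cannot be ripened. Suppose that $w$ is the sink and has no other such link. By A2 and Lemma 1(a), every live link lies on a live path to the sink. By Lemma 1(c), the live links then form a single path. This is impossible, since a top has two outgoing links.

Now walk from a top as follows. Move forward along live links until an unripe node is reached. Leave that node backward along a different incoming link, and keep moving backward until a top is reached. Leave the top along a different outgoing link, and repeat.

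The walk never uses the same link twice in succession, so its first repeated node closes a cycle. Every forward link of this cycle has a ripe tail. By A2 the cycle has a backward link, so $\varepsilon<\infty$. All its links are live, and the inequalities of Lemma 1(d) are strict, so $\varepsilon>0$. □

**Theorem 1.** *Under A1 and A2, let $d\ge2$. PACKET computes, in polynomially many arithmetic operations, a flow $g$ for the rates $\boldsymbol x$ in which each sensor has at most $d$ next hops and*

$$g_v\le f_v+\frac1{d-1}\max_{u\prec v}f_u. \tag{5}$$

*An empty maximum is zero. Consequently, the rates $\boldsymbol x/\big(1+\frac{\Delta}{d-1}\big)$ are feasible for lifetime $T$ with at most $d$ next hops per sensor.*

**Proof.** Each sensor ripens at most once. Forward removes a live link. Shift either removes one or creates an equality $r_l=\pi_v$, in which case a Forward step occurs before the next Shift. So the algorithm stops after polynomially many steps. By Lemma 2 it stops with $r=0$. All stocks are then zero by Lemma 1(a), so $g$ carries the rates $\boldsymbol x$.

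When $v$ ripens, its stock is $x_v$ plus everything it has received so far. This is at most $f_v$ by Lemma 1(a) and (b). Hence each packet cut by $v$ has size at most $f_v/(d-1)$. Afterwards $v$ receives at most one packet, which was cut by some $u\prec v$. This proves (5). It also shows that $v$ sends at most $(d-1)+1$ packets, and so uses at most $d$ links.

Finally, (1), (2) and (5) give $g_v\le\big(1+\frac{\Delta}{d-1}\big)b_v$. □

**Remark (link-dependent energy).** The additive bound extends to an energy model as in [1]. Let $v$ pay $p^r$ per received bit and $p_1\le\dots\le p_k$ per bit on its $k$ outgoing links. Replace $v$ by a chain $v=v_1\to\dots\to v_k$, with link $i$ leaving $v_i$. With $p_0=0$, the transmit power is $\sum_i(p_i-p_{i-1})f_{v_i}$.

Ripen $v_2,\dots,v_k$ immediately after $v$. Their stocks then consist of whole packets of $v$; keep these packets instead of cutting new ones. Lemmas 1 and 2 are unchanged, and at most $d$ packets leave the chain. Each $v_i$ exceeds its original throughput by at most one packet. So the power of $v$ rises by at most

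$$\frac{p^r+p_k}{d-1}\,\max\{f_u: u=v\text{ or }u\prec v\}.$$

### 5.2. One next hop

Now $\mathrm{in}(v)$ and $\mathrm{out}(v)$ refer to the pending flow of CELL.

**Lemma 3.** *Throughout CELL, every unattached sensor $v$ and every cell $C$ satisfy*

$$\mathrm{out}(v)=x_v+\mathrm{in}(v)\le\ell_v,\qquad y_C\le\ell_C. \tag{6}$$

*Cancel changes no $y_C$. Round changes only $y_{C_0}$ and $y_{C_t}$, by $\xi$ and $-\xi$, where $\xi$ has conditional mean zero. While a pending arc exists, some step applies and reduces the number of pending arcs.*

**Proof.** Initially (6) follows from (3). If $v$ joins $C$, then $y_C$ falls by $x_v$. If $v$ founds a child $C'$ of $C$, then $y_C$ falls by $\mathrm{out}(v)$ and $y_{C'}=\mathrm{in}(v)\le\ell_{C'}$. So Attach preserves (6).

In Cancel, the cycle enters a cell by an original arc and leaves it by a reversed arc, so $y_C$ is unchanged. The cycle leaves a sensor by an original arc. If it entered by an original arc, the inflow and outflow of the sensor fall equally. If it entered by a reversed arc, both are unchanged.

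In Round, the changes cancel at every sensor and every interior cell of the path, and the stated probabilities give $\mathbb E\xi=0$. An end cell $C$ has a single incoming arc, say from $u$. After the step, $y_C\le\mathrm{out}(u)\le\ell_u\le\ell_C$.

Every step deletes an arc and creates none. It remains to show that Round applies when the other two steps do not. Choose a strongly connected component $Q$ of $\widehat G$ that no arc leaves. Every vertex of $\widehat G$ has an outgoing arc, so $Q$ has at least two vertices.

Each arc of $Q$ lies on a simple directed cycle. Since Cancel does not apply and A2 holds, that cycle consists of an arc and its reversed copy. So every arc of $Q$ joins a sensor and a cell. The underlying undirected graph of $Q$ is a tree, since an undirected cycle would allow Cancel.

As no arc leaves $Q$, it contains every pending arc that leaves one of its sensors or enters one of its cells. No sensor is a leaf of the tree, because Attach does not apply. Thus the leaves are cells with one incoming arc, and a path between two leaves is valid for Round. □

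When the algorithm stops, (6) shows that every sensor with $x_s>0$ is attached. For a cell $R$ other than the sink, let $o_R$ be the outflow of its founder just before attachment. Let $g_R$ be the final value of $g$ at the founder.

**Lemma 4.** *Let $\mathcal F$ be the history up to the founding of $R$. Then*

$$\mathbb E[g_R\mid\mathcal F]=o_R,\qquad \mathbb E\big[e^{g_R/(3\ell_R)}-1\mid\mathcal F\big]\le\frac{o_R}{\ell_R}. \tag{7}$$

**Proof.** At any later time, let $\mathcal D$ consist of $R$ and its descendant cells. Let $a$ be the total rate of the sensors in these cells. By Lemma 3, the quantity $a+\sum_{C\in\mathcal D}y_C$ is unchanged by Attach and Cancel, and has mean change zero in Round. It starts at $o_R$ and ends at $g_R$ after a bounded number of steps. This proves the equality.

For the inequality, put

$$\lambda=\frac1{3\ell_R},\qquad \mu_C=\frac1{3\ell_R-2\ell_C},\qquad \nu_C=\frac1{3\ell_R-\ell_C}\qquad(C\in\mathcal D).$$

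These numbers are positive because $\ell_C\le\ell_R$. A child $C'$ of $C$ has $2\ell_{C'}\le\ell_C$, so

$$\lambda\le\nu_C,\qquad \mu_{C'}\le\nu_C. \tag{8}$$

For $0\le z\le y\le\ell_C$ we also have

$$\frac{1+\mu_C(y-z)}{1+\mu_Cy}=1-\frac{z}{1/\mu_C+y}\le1-\nu_Cz\le e^{-\nu_Cz}. \tag{9}$$

We claim that

$$\Phi=e^{\lambda a}\prod_{C\in\mathcal D}(1+\mu_Cy_C)$$

is a supermartingale. Cancel does not change it, nor does an attachment outside $\mathcal D$. Three cases remain.

- A sensor $v$ joins $C\in\mathcal D$. By (8) and (9), $\Phi$ is multiplied by at most $e^{(\lambda-\nu_C)x_v}\le1$.

- A sensor $v$ with outflow $o$ founds a child $C'$ of $C\in\mathcal D$. By (8) and (9), $\Phi$ is multiplied by at most
$$e^{\lambda x_v}\,e^{-\nu_Co}\,\big(1+\mu_{C'}(o-x_v)\big)\le e^{\nu_Cx_v-\nu_Co+\nu_C(o-x_v)}=1.$$

- A Round step occurs. As a function of $\xi$, the new $\Phi$ is constant, affine or a concave quadratic, according to whether $\mathcal D$ contains zero, one or both end cells. Since $\mathbb E\xi=0$, its expectation is at most the old $\Phi$.

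Just after $v$ founds $R$, inequality (9) with $y=o_R$ gives

$$\Phi=e^{\lambda x_v}\big(1+\mu_R(o_R-x_v)\big)\le1+\mu_Ro_R=1+o_R/\ell_R.$$

At the end, $\Phi=e^{\lambda g_R}$. This proves (7). □

**Theorem 2.** *Under A1 and A2, let $m=3+\log_2\min\{\the\theta,n\}$. The rates (4) are feasible for lifetime $T$ on the tree computed by CELL. With probability at least $1/6$,*

$$\sum_{s:\,x_s>0}\frac{x_s}{X}\exp\Big(\frac{\sigma_s}{12\Delta}\Big)\le4m. \tag{10}$$

*Hence a tree satisfying (10) can be found in an expected polynomial number of arithmetic operations.*

**Proof.** Every source in the subtree of $v$ has $\sigma_s\ge g_v/b_v$. So the throughput of $v$ under the rates $\hat{\boldsymbol x}$ is at most $b_v$.

We first show that

$$\mathbb E\sum_R o_R\le mX, \tag{11}$$

where $R$ ranges over the cells other than the sink. Each sensor founds at most one cell, so Lemma 4 can be summed over the possible founders.

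Levels do not decrease along a route. Hence distinct cells of one level have disjoint subtrees, and their values $g_R$ sum to at most $X$. By the equality in (7), each level contributes at most $X$ to (11).

The numbers that were rounded up to define the levels differ by a factor of at most $\theta$. So there are at most $2+\log_2\theta$ levels. Also, by (3), at most $2+\log_2n$ levels exceed $X/n$. There are at most $n$ cells of the remaining levels, each with $o_R\le X/n$, and they contribute at most $X$ in total. This proves (11).

Use $ze^{z/2}\le e^z-1$ with $z=g_R/(3\ell_R)$. By (7) and (11),

$$\mathbb E\sum_R g_R\,e^{g_R/(6\ell_R)}\le\mathbb E\sum_R3\ell_R\big(e^{g_R/(3\ell_R)}-1\big)\le3mX. \tag{12}$$

If $v$ lies in $R$, then $g_v\le g_R$, and (3) gives $g_v/b_v\le2\Delta g_R/\ell_R$. Therefore

$$\frac{\sigma_s}{12\Delta}\le\frac1{12}+\max_R\frac{g_R}{6\ell_R},$$

where the maximum is over the cells on the route of $s$. The sources whose routes meet $R$ have total rate $g_R$. Exponentiating and bounding the maximum by a sum, we obtain from (12)

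$$\mathbb E\sum_s x_s\,e^{\sigma_s/(12\Delta)}\le3e^{1/12}mX.$$

Since $3e^{1/12}/4<5/6$, Markov's inequality proves the probability bound. By Lemma 3, a run takes at most one step per link. Runs can be repeated until (10) holds. □

**Corollary 1.** *A tree satisfying (10) has the following properties simultaneously.*

*(a) Its throughput $\sum_s\hat x_s$ is at least $X/(12\Delta\ln(4m))$.*

*(b) For every $0<\varepsilon<1$, the sources with $\sigma_s\le12\Delta\ln(4m/\varepsilon)$ account for at least $(1-\varepsilon)X$ of the planned traffic.*

*(c) Let $\boldsymbol w$ be any probability vector on the sources with $x_s>0$, and let $D=\sum_sw_s\ln(w_sX/x_s)$. Then*

$$\sum_sw_s\ln\hat x_s\ge\sum_sw_s\ln\frac{x_s}{K},\qquad K=12\Delta\big(\ln(4m)+D\big). \tag{13}$$

**Proof.** Part (b) is Markov's inequality applied to (10). By Jensen's inequality and (10),

$$\sum_sw_s\frac{\sigma_s}{12\Delta}-D=\sum_{s:\,w_s>0}w_s\ln\Big(\frac{x_s}{w_sX}\,e^{\sigma_s/(12\Delta)}\Big)\le\ln(4m).$$

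So $\sum_sw_s\sigma_s\le K$, and concavity of the logarithm gives (c). For (a), take $w_s=x_s/X$, so that $D=0$, and use $\sum_sw_s/\sigma_s\ge1/\sum_sw_s\sigma_s$. □

The relative entropy $D$ is bounded when the sources are comparable. If their weights differ by a factor of at most $\omega$, and their planned rates by a factor of at most $\rho$, then $D\le\ln(\omega\rho)$.

## 6. Worst-case networks

We now construct directed networks that match the upper bounds. In both constructions, the capacities $b_v$ can be realized by the choice of batteries alone.

### 6.1. Two or more next hops

The first construction adds one capacity drop to a branching example of the kind used for equal capacities in [6].

**Theorem 3.** *Let $d\ge2$, $\Delta\ge1$ and $1\le K<1+\Delta/(d-1)$. There is a feasible plan with drop $\Delta$ and rates $\boldsymbol x$ such that no feasible plan with at most $d$ next hops per sensor has rates at least $\boldsymbol x/K$.*

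**Proof.** Take an integer $N>\Delta$ and a complete $N$-ary tree of depth $h+1$, directed away from its root. Link every leaf to the sink. The leaves have capacity $1$, and all other sensors have capacity $\Delta$.

The root has rate $\Delta$, each other internal sensor has rate $\Delta(1-1/N)$, and each leaf has rate $1-\Delta/N$. Splitting evenly fills every capacity exactly, and the drop is $\Delta$.

Route these rates with at most $d$ next hops. Every internal sensor passes at least a fraction $1/d$ of its throughput to some child. Following such children from the root leads to a leaf with throughput at least

$$1-\frac\Delta N+\Delta\Big(1-\frac1N\Big)\sum_{i=1}^{h+1}d^{-i}.$$

This exceeds $K$ for large $N$ and $h$. With any rates at least $\boldsymbol x/K$, the same argument finds a leaf with throughput greater than $1$. □

### 6.2. One next hop

The second construction nests the harmonic example of [5] at many capacity scales.

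**Theorem 4.** *Let $\Delta\ge1$ and $\theta\ge3\Delta$. There is a network of spread at most $\theta$, and a feasible plan of drop at most $\Delta$ in which $X$ sources have rate $1$ and all other sensors only relay, with the following property. On every routing tree, any feasible rates for these sources have sum at most*

$$\frac{6X}{\Delta\ln\ln(\theta/\Delta)}.$$

*In particular, their geometric mean is at most $6/(\Delta\ln\ln(\theta/\Delta))$.*

**Proof.** Let $k=\lfloor(\ln(\theta/\Delta))^{1/3}\rfloor\ge1$ and $H=\sum_{i=1}^k1/i$. We construct networks $\mathcal N_0,\dots,\mathcal N_k$, where $\mathcal N_j$ has $X_j=(k\cdot k!)^j$ sources.

In $\mathcal N_0$, one source of capacity $1$ is linked to $\lceil\Delta\rceil$ relays of capacity $1/\Delta$. These relays are linked to the sink, and the plan splits evenly among them.

To build $\mathcal N_{j+1}$, put $B=k!\,X_j$ and proceed as follows.

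- Take $k$ tiers of relays. Tier $i$ has $i$ relays, each of capacity $B$.
- For $i<k$, link every relay of tier $i$ to every relay of tier $i+1$.
- Link every relay of tier $k$ to each of $k\lceil\Delta\rceil$ outlets of capacity $B/\Delta$. Link the outlets to the sink.
- Let each relay of tier $i$ take the place of the sink in $k!/i$ separate copies of $\mathcal N_j$.

The plan again splits evenly. A relay of tier $i$ receives $B/i$ from its copies and $(i-1)B/i$ from the preceding tier, so it carries $B$. Each outlet carries $B/\lceil\Delta\rceil$. The plan is therefore feasible.

All throughputs in $\mathcal N_{j+1}$ are at most $B$, and all new capacities are at least $B/\Delta$. By induction, the drop is at most $\Delta$. The capacities in $\mathcal N_k$ lie between $1/\Delta$ and

$$(k\cdot k!)^k\le k^{k(k+1)}\le e^{k^3}\le\theta/\Delta,$$

so the spread is at most $\theta$.

Suppose that no feasible plan on a tree of $\mathcal N_j$ delivers more than $\eta_jX_j/\Delta$. This holds for $j=0$ with $\eta_0=1$. Consider a tree of $\mathcal N_{j+1}$, with arbitrary parents assigned to idle sensors.

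The route of the relay in tier $1$ meets one relay of every tier and then one outlet. Exactly $k!\,H$ copies feed the relays on this route. All their traffic crosses that outlet, so together they deliver at most $B/\Delta$. Each of the other $k!\,(k-H)$ copies delivers at most $\eta_jX_j/\Delta$. Since $X_{j+1}=kB$, we may take

$$\eta_{j+1}=\frac{1+(k-H)\eta_j}{k},\qquad\text{that is,}\qquad \eta_{j+1}-\frac1H=\Big(1-\frac Hk\Big)\Big(\eta_j-\frac1H\Big).$$

Hence $\eta_k\le1/H+e^{-H}\le2/H$. Finally,

$$H\ge\ln(k+1)\ge\tfrac13\ln\ln(\theta/\Delta),$$

which proves the bound on the sum. The last statement follows from the inequality of arithmetic and geometric means. □

With equal weights, these networks have $D=0$. So for large $\theta\ge\Delta^2$, Corollary 1 and Theorem 4 give a worst-case loss of $\Theta(\Delta\log\log\theta)$, both for throughput and for proportional fairness with bounded $D$.

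## 7. Conclusions

We have bounded the part of the multipath utility-lifetime tradeoff that is lost when unequal sensors forward to few neighbors. With $d\ge2$ next hops, the worst-case rate factor is exactly $1+\Delta/(d-1)$. Only a drop in capacity along a route matters, and the number of capacity scales does not. With one next hop and flow control, the scales cost a doubly logarithmic factor in throughput, and this order is tight.

Two questions remain open. First, Theorem 2 weights sources by their traffic, and we do not know whether the term $D$ in (13) can be removed when the spread is unbounded. Second, both algorithms select routes centrally. Distributed route selection with the same guarantees would complement the distributed flow control of [1].
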